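\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ball}{\mathrm{B}}

\title{Minimal Perfect Hashing for Approximate Nearest Neighbors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nearest neighbor sketch of a set $X$ of $n$ points in Euclidean space is a bit string from which one can compute, for a query $y$, the index of a $c$-approximate nearest neighbor of $y$ in $X$. Indyk and Wagner showed that $O(\log n)$ bits per point suffice when the coordinates have $O(\log n)$ bits. This cannot be improved for any $c$, because the indices themselves carry that much information. We ask how much space is needed if the sketch may \emph{choose} the indices, as a minimal perfect hash function does. For $q\le n$ queries, failure probability $\delta$ and $2\le c\le 2^{\sqrt{\log n}}$, we show that the answer in high dimension is
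\[
\Theta\left(\frac{\log(nq/\delta)}{c^2}+\frac{\sqrt{\log n\cdot\log(q/\delta)}}{c}+\log\log n\right)
\]
bits per point. In particular, $O(\log\log n)$ bits per point give approximation $\sqrt{\log n/\log\log n}$ for one query and $\log n/\log\log n$ for $n$ queries, on every data set. We also show that estimating the distances within $X$ takes $\Omega(\log n/c)-O(1)$ bits per point in the same model. Thus a sketch can find nearest neighbors while being too small to describe the metric of the data.
\end{abstract}

\section{Introduction}

Let $X$ be a set of $n$ points in $\{-\Phi,\ldots,\Phi\}^d$. A point $x\in X$ is a \emph{$c$-approximate nearest neighbor} of a query $y$ if $\norm{y-x}\le c\min_{x'\in X}\norm{y-x'}$, where the norm is Euclidean. When $X$ is too large for fast memory, one keeps only a short \emph{sketch} of it there. The sketch translates a query into the index of an approximate nearest neighbor, and the index locates a record in external storage.

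Suppose for now that $d,\Phi\le n^{O(1)}$ and that $c>1$ is a constant. Dimension reduction~\cite{JL84} and distance threshold sketches~\cite{KOR00} give $O(\log^2 n)$ bits per point. Indyk and Wagner~\cite{IW18} reduced this to $O(\log n)$ by extending their compressed representation of the metric of $X$ (see~\cite{IW22}) to new query points. Their sketch spends about as many bits on a point as it takes to write the point's index.

At first sight nothing more can be saved, however large $c$ is. Querying the data points themselves reveals their indices, so the sketch encodes a permutation and needs $\Omega(n\log n)$ bits. But this argument assumes that the indices are prescribed, whereas the owner of the records can often arrange them in any order. For exact membership queries this freedom makes a large difference: a \emph{minimal perfect hash function} maps $X$ bijectively to $\{1,\ldots,n\}$ using only $O(1)$ bits per key~\cite{Meh82,FK84}. We study the corresponding question for nearest neighbors.
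\begin{quote}
\emph{If the sketch may choose the order of the points, how many bits does it need in order to map a query to the position of a $c$-approximate nearest neighbor?}
\end{quote}

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}
\hline
 & Bits per point & Guarantee\\
\hline
\cite{JL84,KOR00} & $O(\log^2 n)$ & Any constant $c>1$, prescribed order\\
\cite{IW18} & $O(\log n)$ & Any constant $c>1$, prescribed order\\
\cite{Meh82,FK84} & $\Theta(1)$ & Only queries $y\in X$, free order\\
\hline
This paper & $\Theta(c^{-2}\log n+\log\log n)$ & One query, free order\\
This paper & $\Theta(c^{-1}\log n+\log\log n)$ & $n$ queries, free order\\
\hline
\end{tabular}
\caption{Sketches that return the index of a $c$-approximate nearest neighbor with a small constant failure probability, for $d,\Phi=n^{\Theta(1)}$. The last two rows assume $2\le c\le 2^{\sqrt{\log n}}$.}
\label{tbl}
\end{table}

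Table~\ref{tbl} lists the known bounds. Several other lines of work are related. Monotone perfect hashing~\cite{BBPV09} and retrieval structures~\cite{DP08} use $o(\log n)$ bits per key, but promise nothing for queries outside $X$. Distance-sensitive Bloom filters~\cite{KM06,GPSS17} handle such queries, but they work at one fixed radius and answer only yes or no. The sketches of~\cite{CBS19} identify neighbors in sublinear space under a stability assumption on the query. Severo et al.~\cite{SOM25} observe that identifiers can dominate the size of practical vector indexes, and they use the freedom to reorder in order to compress a given index losslessly. We know of no earlier sketch with $o(\log n)$ bits per point that gives even a polylogarithmic approximation on all data sets and queries.

\paragraph{Our results}
Suppose that $q$ queries must all be answered correctly with probability $1-\delta$ (Section~\ref{s:formal} has the definitions). Let
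\[
\beta=\frac{\log n}{c^2}+\frac{\sqrt{\log n\cdot\log(q/\delta)}}{c}+\frac{\log(q/\delta)}{c^2}.
\]

\begin{theorem}\label{thm:ub}
There is a constant $c_0$ such that for every $c\ge c_0$, the free-order nearest neighbor problem has a sketch of size
\[
O\Big(n\big(\beta+\log\log(nd\Phi)\big)+\log\log(1/\delta)\Big)\quad\text{bits.}
\]
\end{theorem}

The proof occupies Sections~\ref{s:sketch} and~\ref{s:query}. Each of the three terms of $\beta$ is necessary, and so is a doubly logarithmic dependence on $\Phi$.

\begin{theorem}\label{thm:lb}
Let $C$ be a sufficiently large constant. Suppose that $c\ge2$, $n\ge C$, $q\le n$, $\delta\le2^{-12}$, $d\ge C\log(nq/\delta)$ and $\Phi\ge c^C$. Then every sketch for the free-order nearest neighbor problem has size
\[
\Omega\Big(n\big(\beta+\log\log_c\Phi\big)\Big)\quad\text{bits.}
\]
If the order is prescribed and $\delta\le n^{-2}$, the size is at least $n\log n+\Omega(n\beta)-O(n)$.
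\end{theorem}

The proof is in Appendix~\ref{s:lb}. The two theorems match when $d\le n^{O(1)}$, $\Phi=n^{\Theta(1)}$ and $c\le2^{\sqrt{\log n}}$. (For $2\le c<c_0$ the matching upper bound is that of~\cite{IW18}.) This is the bound stated in the abstract. Outside this range the only gap is in the doubly logarithmic terms.

The number of queries now matters. The bound of~\cite{IW18} is the same for $q=1$ and $q=n$, whereas here the cost rises from $c^{-2}\log n$ to $c^{-1}\log n$.

The theorems also apply to problems in which no reordering is allowed. If each point carries a $b$-bit value, such as a class label, then appending the values in the chosen order gives a sketch that returns the value of an approximate nearest neighbor, at an extra cost of exactly $nb$ bits. Similarly, appending the permutation solves the original problem of~\cite{IW18}. In the range above, with $n^{-O(1)}\le\delta\le n^{-2}$ and $c\le\log n/\log\log n$, the optimal size for that problem is therefore
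\[
n\log n+\Theta\left(\frac{n\log n}{c}\right).
\]

One might try to prove Theorem~\ref{thm:ub} as in~\cite{IW18}, by compressing the metric of $X$ and then adding support for new points. The next theorem, proved in Appendix~\ref{s:dist}, rules this out.

\begin{theorem}\label{thm:dist}
Let $C$ be a sufficiently large constant, and suppose that $2\le c\le(\log n)/C$, $d\ge C\log n$ and $\Phi\ge Cc$. Then every sketch for the free-order distances problem has size $\Omega(n\log n/c)$ bits.
\end{theorem}

All of our bounds concern space. We make no claim about running time, and the constants are not optimized.

\paragraph{Our techniques}
A first attempt is to give each point a locality-sensitive key and apply a minimal perfect hash function to the keys. This meets two obstacles. First, a point needs keys at several distance scales. Only one key can determine its position, and each of the others would need a pointer of $\log n$ bits. Second, a perfect hash function sends an unknown key to an arbitrary position. Detecting this takes a fingerprint of $\log(q/\delta)$ bits, which~\cite{IW18} can afford and we cannot.

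We handle the first obstacle by hashing each point at a single scale, namely the one at which its surroundings contain about $K$ data points, for a polylogarithmic $K$. Larger scales are covered by $n/K$ \emph{landmarks}, which are few enough to be stored explicitly. Smaller scales involve only $K$ points at a time, so pointers there take $\log K$ bits.

We handle the second obstacle by making undetected errors harmless. Our keys are random points in space, so both the encoder and the decoder can compute the landmark nearest to a key. We build a separate hash function for each landmark and scale. A wrong lookup then returns a point near the same landmark, which is a valid answer unless the query is very close to a data point. If the query is that close, the keys it looks up lie in a short list known to the encoder, and the hash functions are chosen to be exactly right on these lists.

The lookups return some small clusters of candidates. We cannot store the relative positions of these clusters. Instead, each one carries its own \emph{tests}, from large scales to small, and the decoder outputs the candidate that passes its tests for the longest. If the keys narrow the search radius by a factor $c_1$ and the tests have approximation $c_2=c/c_1$, the two stages cost $\log n/c_1^2$ and $\log(q/\delta)/c_2^2$ bits per point. Balancing them explains the form of $\beta$.

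For the lower bound, a fixed sketch determines $n$ regions, one per position, that consist of the locations it serves reliably. Hypercontractivity and Gaussian isoperimetry show that most of these regions together have measure $2^{-\Omega(\beta)}$. A random data set is unlikely to fall inside them, whatever its order.

Many of the ingredients are known. The tree is a standard hierarchy of nets~\cite{KL04,HM06}, and the landmarks are a density net in the sense of~\cite{CDG06}. Random balls as keys come from~\cite{AI06}, and the use of different thresholds for data and queries is as in~\cite{ALRW17}. Locating a cluster by hashing the possible centers near the query is from~\cite{IW18}. The tests are threshold sketches in the spirit of~\cite{KOR00}, with the periodic quantization of~\cite{Bou12}. In the lower bound, the passage from many queries to one query that may abort is from~\cite{MWY13}. Hypercontractivity is used similarly in~\cite{PTW10} and, for agreement on random strings, in~\cite{GR16}.

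\section{Formal Problem Statements}\label{s:formal}

We use one-way communication with public randomness. Alice holds a set $X\subset\{-\Phi,\ldots,\Phi\}^d$ of $n$ distinct points. She chooses a bijection $\pi:X\to[n]$ and a sketch, and sends \emph{only the sketch} to Bob. We call $\pi(x)$ the \emph{position} of $x$. The size of a sketch is its worst-case length, and all inputs are fixed before the randomness is drawn.

\paragraph{Problem 1 -- Free-order nearest neighbors:}
Bob holds $y_1,\ldots,y_q\in\{-\Phi,\ldots,\Phi\}^d$ and outputs $i_1,\ldots,i_q\in[n]$. We require
\[
\Pr\Big[\forall t\in[q],\ \ \norm{y_t-\pi^{-1}(i_t)}\le c\min_{x\in X}\norm{y_t-x}\Big]\ge1-\delta .
\]
In the \emph{prescribed-order} version, $\pi$ is part of Alice's input. That version is the all-nearest-neighbors problem of~\cite{IW18}.

\paragraph{Problem 2 -- Free-order distances:}
Bob has no input, and outputs numbers $E(i,i')$ for $i,i'\in[n]$. With probability at least $1/2$, all $x,x'\in X$ must satisfy
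\[
\norm{x-x'}\le E(\pi(x),\pi(x'))\le c\norm{x-x'}.
\]

We assume throughout that $n\ge4$, $\Phi\ge2$, $\delta\le1/4$ and $2\le c\le2\sqrt d\Phi$. For larger $c$, every answer to a query outside $X$ is correct, and Problem~1 is ordinary minimal perfect hashing. We write $\Ball(x,r)$ for the closed ball, and $\log$ for the base-$2$ logarithm.

\section{The Sketch}\label{s:sketch}

This section describes what Alice stores. The sketch will give approximation $O(c)$, and we rescale $c$ at the end. The lemmas of this section are proved in Appendix~\ref{s:deferred}.

\paragraph{Parameters}
Let $\Lambda=\beta+\log\log(nd\Phi)$ be the budget per point, and let $L=\ln(12q/\delta)$. Let $c_1^2$ be the number in $[1,c^2]$ closest to $c\sqrt{(\log n)/L}$, and let $c_2=c/c_1$. Checking the interior case and the two endpoints gives
\begin{equation}\label{eq:split}
\frac{\log n}{c_1^2}+\frac{L}{c_2^2}=O(\beta).
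\end{equation}
For an integer \emph{level} $j$ define
\[
w_j=2^{j+10},\qquad R_j=c_1w_j .
\]
We use the levels $j_0,\ldots,j_1$, where $j_0$ is the largest integer with $32R_{j_0}<1$ and $j_1$ is the smallest with $2^{j_1}>2\sqrt d\Phi$. Their number is $H=\Theta(\log(d\Phi))$. For a sufficiently large constant $C_0\ge8$, let
\[
k=\left\lceil C_0\left(\log n+L/c^2\right)\right\rceil,\qquad K=k^2H .
\]
Then $k/c_1^2=O(\beta)$ and $\log K=O(\Lambda)$.

We use three standard facts. See~\cite{Bal97} for the second and~\cite{JL84} for the third.

\begin{fact}\label{f:std}
\begin{enumerate}
\item[(a)] If $g\in\R^m$ is a standard Gaussian, then $\Pr[\norm g>\sqrt m+\sqrt{2t}]\le e^{-t}$.
\item[(b)] If $z$ is uniform in $\Ball(0,r)\subset\R^k$ and $v$ is fixed, then $\Pr[\langle z,v\rangle>\tau r\norm v]$ is at most $e^{-k\tau^2/2}$ for $0<\tau<1$, and is $0$ for $\tau=1$.
\item[(c)] Let $\Pi\in\R^{k\times d}$ have independent $N(0,1/k)$ entries. With probability at least $0.9$,
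\begin{equation}\label{eq:jl}
\tfrac12\norm{x-x'}\le\norm{\Pi x-\Pi x'}\le2\norm{x-x'}\qquad\text{for all }x,x'\in X\cup\{0\}.
\end{equation}
\end{enumerate}
\end{fact}

\subsection{Net Tree}

\paragraph{Tree construction}
Let $X_{j_0}=X$. For $j>j_0$, let $X_j$ be a maximal subset of $X_{j-1}$ with pairwise distances at least $2^j$. The \emph{nodes} are the pairs $(u,j)$ with $u\in X_j$ and $j_0\le j\le j_1$, and $u$ is the \emph{center} of $(u,j)$. The parent of $(u,j-1)$ is $(u,j)$ if $u\in X_j$, and otherwise is some $(u',j)$ with $\norm{u-u'}<2^j$. There is one node at level $j_1$, the root.

For $x\in X$, let $u_j(x)$ be the center of the level-$j$ ancestor of $(x,j_0)$. Summing along the path gives
\begin{equation}\label{eq:anc}
\norm{x-u_j(x)}<2^{j+1}.
\end{equation}
The \emph{cluster} of $(u,j)$ is $\{x:u_j(x)=u\}$. It contains $u$.

\paragraph{Buckets}
The \emph{neighborhood} of $(u,j)$ is $X\cap\Ball(u,32R_j)$. A node is \emph{light} if its neighborhood has at most $K$ points, and \emph{heavy} otherwise. All leaves are light. The neighborhood of a child lies in that of its parent, so descendants of light nodes are light.

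A \emph{bucket root} is a light node with no light proper ancestor, and a \emph{bucket} is the cluster of a bucket root. A bucket inherits the level and center of its root. The buckets partition $X$ into sets of size at most $K$.

If $n\le K$, then $X$ is a single bucket, and Alice skips the landmarks and all of Section~\ref{s:keys}. If $n>K$, the root of the tree is heavy, so every bucket root has a heavy parent.

\paragraph{Landmarks}
Alice fixes a set $S$ as in the following lemma. Its elements are the \emph{landmarks}.

\begin{lemma}\label{l:landmarks}
If $n>K$, there is a set $S\subset X$ with $|S|\le n/K$ such that every point of a level-$j$ bucket is within distance $129R_j$ of $S$.
\end{lemma}

\subsection{Keys}\label{s:keys}

The public randomness includes a matrix $\Pi$ as in Fact~\ref{f:std}(c). If~\eqref{eq:jl} fails, Alice abandons the attempt. (She will make several attempts, as described in Section~\ref{s:size}.) For each landmark $s$ she stores a vector $\tilde s\in\R^k$ with $\norm{\tilde s-\Pi s}\le1/64\le R_{j_0}$.

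\paragraph{Choosing the keys}
Let $\lambda=8K^2e^{k/c_1^2}\ln(10n)$, so that $\log\lambda=O(\Lambda)$. For each level $j$, the public randomness includes a homogeneous Poisson point process $Z_j$ on $\R^k$, with $\lambda$ points in expectation in a ball of radius $R_j$. For each level-$j$ bucket $P$, Alice chooses a \emph{key} $z\in Z_j$ such that
\begin{equation}\label{eq:key}
\norm{z-\Pi x}\le R_j\qquad\text{for all }x\in P.
\end{equation}
Several buckets may share a key. If some bucket has no key, she abandons the attempt.

\begin{lemma}\label{l:keys}
For any $\Pi$ that satisfies~\eqref{eq:jl}, all buckets have keys with probability at least $0.9$.
\end{lemma}

\paragraph{Search radius}
Bob will look for keys within a slightly larger radius $\theta R_j$. Define
\[
\gamma=\frac{1+\sqrt{2L/k}}{c},\qquad L'=L+\ln(2H\lambda)+2k\gamma^2,\qquad
\tau=\min\left\{1,2\sqrt{L'/k}\right\},\qquad \theta=\sqrt{1+2\gamma\tau+\gamma^2}.
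\]
Since $c\ge2$ and $k\ge8L/c^2$, we have $\gamma\le1$ and $\theta\le2$.

\begin{lemma}\label{l:sandwich}
We have $k\log\theta=O(\Lambda)$. Moreover, for any fixed $v,v'\in\R^k$ with $\norm{v-v'}\le\gamma R_j$, with probability at least $1-e^{-L}/H$,
\[
Z_j\cap\Ball(v,R_j)\ \subset\ Z_j\cap\Ball(v',\theta R_j)\ \subset\ Z_j\cap\Ball(v,\theta^2R_j).
\]
\end{lemma}

\paragraph{Groups and hash functions}
For $z\in Z_j$, let $s$ be the landmark that minimizes $\norm{z-\tilde s}$, with ties broken by the order in which the landmarks are stored. If $\norm{z-\tilde s}\le260R_j$, then $z$ belongs to the \emph{group} $(j,s)$. Otherwise it belongs to no group. Bob can compute the group of any $z$ from the sketch. Every key belongs to a group, because \eqref{eq:key}, Lemma~\ref{l:landmarks} and~\eqref{eq:jl} place it within $R_j+258R_j+R_{j_0}$ of some $\tilde s$.

A member of the group $(j,s)$ is a \emph{decoy} if it is not a key, but lies within distance $\theta^2R_j$ of $\Pi x$ for some $x\in X$. Consider a group with $a\ge1$ keys and $M-a$ decoys. The public randomness includes, for every $j$ and $M$, a sequence of independent uniformly random functions $Z_j\to[M]$. Alice finds the first function $h$ in this sequence that maps the keys of the group bijectively to $[a]$ and maps all of its decoys outside $[a]$. She stores $a$, $M$ and the index of $h$. For a group without keys she stores only $a=0$.

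\subsection{Tests}

A node $(u,j)$ is \emph{tested} if it is a bucket root, or if it is light and some $x\in X$ satisfies $w_j\le\norm{x-u}\le3w_j$.

\begin{lemma}\label{l:count}
There are at most $27n$ tested nodes.
\end{lemma}

Let $L''=L+\ln(2KH)$ and $m=\lceil400\ln(2K)+2L''/c_2^2\rceil$. By~\eqref{eq:split}, $m=O(\Lambda)$. For $v,v'\in\R^m$, let $D(v,v')$ be the average over $i\in[m]$ of the distance from $v_i-v'_i$ to the nearest integer. This is a metric on $(\R/\mathbb Z)^m$, and $D(v,v')\le\norm{v-v'}/\sqrt m$.

A matrix $G\in\R^{m\times d}$ \emph{suits} the node $(u,j)$ if every $x$ in its neighborhood satisfies
\begin{equation}\label{eq:suit}
D\left(\frac{Gx}{w_j},\frac{Gu}{w_j}\right)\ \begin{cases}\le0.04&\text{if }\norm{x-u}\le2^{j+1},\\ \ge0.22&\text{if }\norm{x-u}\ge w_j.\end{cases}
\end{equation}

\begin{lemma}\label{l:suit}
A matrix with independent $N(0,1)$ entries suits a given light node with probability at least $1/2$.
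\end{lemma}

The public randomness includes a sequence of independent such matrices. For each tested node $(u,j)$, Alice stores the index of the first matrix $G$ that suits it. She also stores the vector $\psi$ obtained by rounding each coordinate of $Gu/w_j$ to the nearest multiple of $1/64$, modulo $1$. This takes $6m$ bits, and $D(\psi,Gu/w_j)<0.01$. The node \emph{accepts} a query $y$ if $D(Gy/w_j,\psi)\le0.13$, and \emph{rejects} it otherwise.

\subsection{Sketch Size}\label{s:size}

Alice lists the groups by level and landmark. She lists the keys of each group by hash value, and the buckets of each key and the points of each bucket in any order. The resulting order of $X$ is $\pi$. The keys themselves are not stored.

The sketch contains $\tilde s$ and $\pi(s)$ for each landmark, the hash function of each group, and the number of buckets of each key. For each bucket it contains the size, the part of the tree below the bucket root, and the tests in that part. Inside a bucket, points are named by their rank in the bucket. Bob can convert these ranks to positions by adding up the sizes of the preceding buckets.

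\begin{lemma}\label{l:size}
There is a constant $C_1$ such that, with probability at least $1/2$, Alice does not abandon the attempt and the sketch has at most $C_1n\Lambda$ bits.
\end{lemma}

Call such an attempt \emph{successful}. Alice makes $\lceil\log(2/\delta)\rceil$ attempts with independent public randomness. She sends the first successful one together with its number, which adds $O(\log\log(1/\delta))$ bits. All attempts fail with probability at most $\delta/2$, in which case she sends an empty sketch.

\paragraph{Remark}
The public randomness is not essential. There are at most $(2\Phi+1)^{d(n+q)}$ inputs, so Newman's sampling argument~\cite{New91} gives a protocol with private randomness. It doubles $\delta$ and adds $O(\log(nqd/\delta)+\log\log\Phi)$ bits in total.

\section{Approximate Nearest Neighbor Search}\label{s:query}

We now give Bob's procedure and prove Theorem~\ref{thm:ub}. He treats each query $y$ separately.

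\paragraph{Algorithm Report Position:}
\begin{enumerate}
\item Retrieve buckets using the subroutine below. Their points are the \emph{candidates}.
\item If there are no candidates, return $\pi(s)$ for the landmark $s$ that minimizes $\norm{\Pi y-\tilde s}$.
\item The \emph{score} of a candidate is the highest level at which one of its tested ancestors rejects $y$, or $-\infty$ if none does. Return the position of a candidate with the lowest score.
\end{enumerate}
Tested nodes are light, so all tested ancestors of a candidate are stored with its bucket.

\paragraph{Subroutine Retrieve Buckets:}
If $n\le K$, retrieve the only bucket. Otherwise go over all levels $j$, and all $z\in Z_j\cap\Ball(\Pi y,\theta R_j)$ that belong to a group with $a\ge1$ keys. Let $h$ be the hash function of that group. If $h(z)\le a$, retrieve the buckets of the group's key number $h(z)$.

\paragraph{Analysis.}
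Fix $y$ and an exact nearest neighbor $x^*$, and let
\[
\rho=32c\,\norm{y-x^*}.
\]
Our goal is to show that the reported point is within $O(\rho)$ of $x^*$. Call a level $j$ \emph{coarse} if $R_j\ge\rho$, and \emph{fine} otherwise. Bob does not know which levels are coarse. Consider the following events for a single attempt.
\begin{enumerate}
\item[(E1)] $\norm{\Pi y-\Pi x^*}\le\gamma\rho$.
\item[(E2)] At every coarse level $j$,
\[
Z_j\cap\Ball(\Pi x^*,R_j)\subset Z_j\cap\Ball(\Pi y,\theta R_j)\subset Z_j\cap\Ball(\Pi x^*,\theta^2R_j).
\]
\item[(E3)] Every tested node $(u,j)$ at a coarse level accepts $y$ if $\norm{u-x^*}\le2^{j+1}$, and rejects $y$ if $w_j\le\norm{u-x^*}\le16R_j$.
\end{enumerate}

\begin{lemma}\label{l:events}
The three events hold together with probability at least $1-3e^{-L}$.
\end{lemma}
\begin{proof}
By Fact~\ref{f:std}(a), $\norm{\Pi(y-x^*)}\le\gamma c\norm{y-x^*}$ except with probability $e^{-L}$, and this implies (E1). Fix such a $\Pi$. Lemma~\ref{l:sandwich} then applies at every coarse level, so (E2) fails with probability at most $e^{-L}$.

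Event (E3) concerns only tested nodes $(u,j)$ with $\norm{u-x^*}\le16R_j$. At a given level, the centers of all such nodes lie in the neighborhood of any one of them, which is light. So there are at most $KH$ such nodes, and $x^*$ is in the neighborhood of each.

Fix one of them, at a coarse level $j$. Its matrix $G$ is a Gaussian matrix conditioned on an event of probability at least $1/2$. By Fact~\ref{f:std}(a), except with probability $2e^{-L''}=e^{-L}/(KH)$,
\[
D\left(\frac{Gy}{w_j},\frac{Gx^*}{w_j}\right)\le\left(1+\sqrt{\frac{2L''}{m}}\right)\frac{\norm{y-x^*}}{w_j}\le\frac{2c_2\norm{y-x^*}}{w_j}=\frac{\rho}{16R_j}\le\frac1{16}.
\]
Combine this with~\eqref{eq:suit} for $x=x^*$. If $\norm{u-x^*}\le2^{j+1}$, then $D(Gy/w_j,\psi)\le0.04+0.01+1/16<0.13$. If $\norm{u-x^*}\ge w_j$, then $D(Gy/w_j,\psi)\ge0.22-0.01-1/16>0.13$. A union bound over the nodes finishes the proof.
\end{proof}

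In the next three lemmas we assume that the attempt is successful and that (E1)--(E3) hold. Let $j^*$ be the level of the bucket that contains $x^*$.

\begin{lemma}\label{l:cand}
\begin{enumerate}
\item[(a)] If $j^*$ is coarse, then $x^*$ is a candidate.
\item[(b)] If a retrieved bucket has a coarse level $j$, then its center is within $10R_j$ of $x^*$.
\item[(c)] If a retrieved bucket has a fine level, then all of its points are within $1048\rho$ of $x^*$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $n\le K$, the only bucket is always retrieved, has level $j_1$, and has diameter less than $R_{j_1}$. All three parts follow. Assume now that $n>K$.

(a) The key of the bucket of $x^*$ lies in $\Ball(\Pi x^*,R_{j^*})$ by~\eqref{eq:key}. By (E2), Bob looks it up.

(b) Let $z$ be the point whose lookup retrieved the bucket. By (E2), $\norm{z-\Pi x^*}\le\theta^2R_j$, so $z$ is a key or a decoy. Decoys retrieve nothing, and $h$ is injective on the keys of the group. Hence $z$ is the key of this bucket. Its center $u$ satisfies $\norm{\Pi u-\Pi x^*}\le R_j+\theta^2R_j\le5R_j$, and~\eqref{eq:jl} gives the claim.

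(c) Let $j$ be the level, let $z$ be the point looked up, and let $z'$ be the key of the bucket. They may differ, but they belong to the same group, so $\norm{z-z'}\le520R_j$. For $x$ in the bucket, the path $\Pi x,z',z,\Pi y,\Pi x^*$ gives
\[
\norm{\Pi x-\Pi x^*}\le R_j+520R_j+2R_j+\rho\le524\rho .
\]
Now apply~\eqref{eq:jl}.
\end{proof}

\begin{lemma}\label{l:fine}
If $j^*$ is fine, the reported point is within $1048\rho$ of $x^*$.
\end{lemma}
\begin{proof}
We first show that every candidate is this close. For buckets at fine levels, this is Lemma~\ref{l:cand}(c). Consider a retrieved bucket whose root $(u,j)$ is at a coarse level, so that $j>j^*$. By Lemma~\ref{l:cand}(b) and~\eqref{eq:anc},
\[
\Ball\big(u_{j-1}(x^*),32R_{j-1}\big)\subset\Ball\big(u,10R_j+2^j+16R_j\big)\subset\Ball(u,32R_j).
\]
Thus the level-$(j-1)$ ancestor of $x^*$ is light, which means that $j-1\le j^*$. It follows that $R_j<2\rho$, and every point of the bucket is within $11R_j<22\rho$ of $x^*$.

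Suppose now that there are no candidates, so $n>K$ and Bob reports a landmark $s$. By Lemma~\ref{l:landmarks}, some landmark $s'$ is within $129R_{j^*}<129\rho$ of $x^*$. Landmarks are stored with error at most $R_{j_0}\le R_{j^*}<\rho$. Therefore
\[
\norm{\Pi y-\tilde s}\le\norm{\Pi y-\tilde s'}\le\rho+258\rho+\rho .
\]
This gives $\norm{\Pi x^*-\Pi s}\le262\rho$, and hence $\norm{x^*-s}\le524\rho$.
\end{proof}

\begin{lemma}\label{l:coarse}
If $j^*$ is coarse, the reported point is within $1048\rho$ of $x^*$.
\end{lemma}
\begin{proof}
By Lemma~\ref{l:cand}(a), $x^*$ is a candidate. By~\eqref{eq:anc} and (E3), none of its ancestors at coarse levels rejects $y$. The reported point $x$ has the lowest score, so the same holds for $x$.

Let $j$ be the level of the bucket of $x$. If $j$ is fine, Lemma~\ref{l:cand}(c) applies. Otherwise we claim that
\begin{equation}\label{eq:descent}
\norm{u_i(x)-x^*}<w_i\qquad\text{for every coarse level }i\le j.
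\end{equation}
We use downward induction. The bucket root is tested and accepts $y$, and its center is within $10R_j$ of $x^*$ by Lemma~\ref{l:cand}(b). So (E3) gives~\eqref{eq:descent} for $i=j$. For a coarse level $i<j$, the induction hypothesis gives
\[
\norm{u_i(x)-x^*}<2^{i+1}+w_{i+1}\le3w_i .
\]
If this distance were at least $w_i$, the light node $(u_i(x),i)$ would be tested, with $x^*$ as the witness. By (E3) it would reject $y$, a contradiction. This proves~\eqref{eq:descent}.

Let $i$ be the lowest coarse level. By~\eqref{eq:anc} and~\eqref{eq:descent}, $\norm{x-x^*}<2R_i$. If $i=j_0$, this is less than $1$, so $x=x^*$. Otherwise level $i-1$ is fine, and $2R_i=4R_{i-1}<4\rho$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:ub}.}
The size bound was established in Section~\ref{s:size}. The randomness of the attempt that Alice sends is conditioned on success, which has probability at least $1/2$. By Lemma~\ref{l:events}, the probability that (E1)--(E3) fail for at least one of the $q$ queries is at most $2q\cdot3e^{-L}=\delta/2$. Together with the event that no attempt succeeds, the failure probability is at most $\delta$.

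Otherwise, Lemmas~\ref{l:fine} and~\ref{l:coarse} show that for each query the reported point $x$ satisfies
\[
\norm{y-x}\le\norm{y-x^*}+1048\rho\le2^{16}c\,\norm{y-x^*}.
\]
For $c\ge c_0=2^{17}$, run the construction with $c/2^{16}$ in place of $c$. This changes $\beta$ by a constant factor. \qed

\appendix

\section{Deferred Proofs from Section~\ref{s:sketch}}\label{s:deferred}

\begin{proof}[Proof of Lemma~\ref{l:landmarks}]
Scan the heavy nodes $(u,j)$ in order of increasing level. Select a node if $\Ball(u,32R_j)$ is disjoint from the balls of all nodes selected so far, and let $S$ be the set of selected centers. The selected balls are disjoint and each contains more than $K$ data points, so $|S|\le n/K$.

The ball of any heavy node $(u,j)$ meets a selected ball of no larger radius, so $u$ is within $64R_j$ of $S$. If $x$ is in a level-$j$ bucket, its level-$(j+1)$ ancestor is heavy. By~\eqref{eq:anc}, $x$ is within $2^{j+2}+64R_{j+1}\le129R_j$ of $S$.
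\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:keys}]
Fix a level-$j$ bucket with center $u$. Translate and scale $\R^k$ so that $\Pi u=0$ and $R_j=1$. By~\eqref{eq:jl} and~\eqref{eq:anc}, the bucket projects to at most $K$ vectors of norm at most $\alpha=1/(4c_1)$. Let
\[
\tau_0=\min\left\{1,\sqrt{2\ln(2K)/k}\right\},\qquad \xi=2\alpha\tau_0+\alpha^2\le\frac9{16}.
\]
Draw $z$ uniformly from $\Ball(0,\sqrt{1-\xi})$. By Fact~\ref{f:std}(b), with probability at least $1/2$ every projected point $v$ of the bucket has $\langle z,-v\rangle\le\alpha\tau_0$. In that case $\norm{z-v}^2\le(1-\xi)+2\alpha\tau_0+\alpha^2=1$.

Hence the volume of the region defined by~\eqref{eq:key}, relative to the unit ball, is at least
\[
\tfrac12(1-\xi)^{k/2}\ge\tfrac12e^{-k\xi}\ge\tfrac12e^{-2k\alpha^2-k\tau_0^2}\ge\frac{e^{-k/c_1^2}}{8K^2}.
\]
The region contains at least $\ln(10n)$ points of $Z_j$ in expectation, so it contains none with probability at most $1/(10n)$. There are at most $n$ buckets.
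\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:sandwich}]
We have $k\gamma^2\le(2k+4L)/c^2=O(\beta)$, and so $L'=L+O(\Lambda)$. Using both bounds in the definition of $\tau$,
\[
k\gamma\tau=\frac{k\tau+\tau\sqrt{2kL}}{c}\le\frac{4\sqrt{kL'}}{c}
=O\left(\frac{\sqrt{kL}}{c}+\sqrt{\frac{k}{c^2}\cdot\Lambda}\right)=O(\Lambda).
\]
The last step uses $\sqrt{kL}/c=O(\sqrt{L\log n}/c+L/c^2)$ and $k/c^2=O(\beta)$. Since $k\ln\theta\le k\gamma\tau+k\gamma^2/2$, the first claim follows.

For the second claim, let $r\in\{R_j,\theta R_j\}$. A point $z\in\Ball(v,r)$ with $\langle z-v,v-v'\rangle\le\tau r\norm{v-v'}$ satisfies
\[
\norm{z-v'}^2\le r^2(1+2\gamma\tau+\gamma^2)=\theta^2r^2 .
\]
If $\tau=1$, it follows that $\Ball(v,r)\setminus\Ball(v',\theta r)$ is empty. If $\tau<1$, then by Fact~\ref{f:std}(b) the expected number of points of $Z_j$ in this set is at most
\[
\lambda\theta^ke^{-k\tau^2/2}\le\lambda\exp\left(k\gamma\tau+\frac{k\gamma^2}2-\frac{k\tau^2}2\right)
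\le\lambda\exp\left(\frac{3k\gamma^2}2-\frac{k\tau^2}4\right)\le\frac{e^{-L}}{2H}.
\]
Here we used $\gamma\tau\le\gamma^2+\tau^2/4$ and $k\tau^2/4=L'$. Taking $r=R_j$ gives the first inclusion. Taking $r=\theta R_j$ and exchanging $v$ and $v'$ gives the second.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:count}]
There are at most $n$ bucket roots. Any other tested node $(u,j)$ has a witness $x$ with $w_j\le\norm{x-u}\le3w_j$. By~\eqref{eq:anc}, the point $u'=u_j(x)\in X_j$ satisfies $0<\norm{u-u'}<2^{j+12}$.

Set $X_i=X_{j_1}$ for $i>j_1$, and recall that distinct points of $X_{j+13}$ are at distance at least $2^{j+13}$. If $u\in X_{j+13}$, then $u'\notin X_{j+13}$, and no other point of $X_{j+13}$ can give the same $u'$. Counting also the centers outside $X_{j+13}$, level $j$ has at most $2|X_j\setminus X_{j+13}|$ such nodes. Each point belongs to $X_j\setminus X_{j+13}$ for at most $13$ values of $j$, so their total number is at most $26n$.
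\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:suit}]
For a fixed $x$, the quantity in~\eqref{eq:suit} is an average of $m$ independent variables in $[0,1/2]$. Each is the distance to the nearest integer of an $N(0,\sigma^2)$ variable, where $\sigma=\norm{x-u}/w_j$.

If $\norm{x-u}\le2^{j+1}$, the mean is at most $\sigma<0.02$. If $\sigma\ge1$, the density of the variable modulo $1$ at any $t$ is
\[
1+2\sum_{i\ge1}e^{-2\pi^2\sigma^2i^2}\cos(2\pi it)\ge0.99,
\]
so the mean is at least $0.24$. By Hoeffding's inequality, a deviation of $0.02$ in the relevant direction has probability at most $e^{-0.0032m}\le1/(2K)$. The neighborhood has at most $K$ points.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:size}]
We bound the expected size, counting an abandoned attempt as size $0$. Every integer $i\ge0$ is written in a self-delimiting code of $O(\log(i+2))$ bits.

\emph{Landmarks.} By~\eqref{eq:jl}, $\norm{\Pi s}\le2\sqrt d\Phi$. So $\tilde s$ and $\pi(s)$ take $O(k\log(kd\Phi)+\log n)=O(K)$ bits, and all landmarks together take $O(n)$ bits.

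\emph{Counts.} There are $H|S|\le n$ groups. The numbers of keys per group, of buckets per key, and of points per bucket each sum to at most $n$. They take $O(n)$ bits.

\emph{Trees.} For each point $x$ other than the center of its bucket, store the largest $i$ with $x\in X_i$, and the rank of $u_{i+1}(x)$, which lies in the same bucket. This determines the tree below the bucket root, and takes $O(\log H+\log K)=O(\Lambda)$ bits per point.

\emph{Tests.} A test consists of a rank, a level, the vector $\psi$, and the index of a matrix. The index has expectation at most $2$ by Lemma~\ref{l:suit}. By Lemma~\ref{l:count}, the expected total is $O(n\Lambda)$.

\emph{Hash functions.} Condition on $\Pi$ and the processes $Z_j$. For a group with $a\ge1$ keys and $M-a$ decoys, a random function has the required property with probability
\[
\frac{a!}{M^a}\left(\frac{M-a}{M}\right)^{M-a}\ge\left(\frac{a}{eM}\right)^ae^{-a},
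\]
with the convention $0^0=1$. By Jensen's inequality, $M$ and the index of the function take $O(a+a\ln(M/a))$ bits in expectation.

Let $T=H\lambda\theta^{2k}$. By Lemma~\ref{l:sandwich}, $\ln T=O(\Lambda)$. The inequality $\ln t\le\ln T+t/T$ gives
\[
\sum_{\text{groups}}a\ln\frac Ma\le n\ln T+\frac1T\sum_{\text{groups}}M
\le n\ln T+\frac1T\sum_j\sum_{x\in X}\big|Z_j\cap\Ball(\Pi x,\theta^2R_j)\big| .
\]
The last term has expectation $n$.

The expected size is therefore $O(n\Lambda)$, and the size exceeds ten times this bound with probability at most $0.1$. By Fact~\ref{f:std}(c) and Lemma~\ref{l:keys}, Alice abandons the attempt with probability at most $0.2$.
\end{proof}

\section{Lower Bound for Nearest Neighbor Search}\label{s:lb}

This section proves Theorem~\ref{thm:lb}, whose hypotheses are assumed throughout. Let $s$ denote the sketch size, so that there are fewer than $2^{s+1}$ sketches. The two terms of the bound come from different distributions.

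\subsection{The Term $n\beta$}

\begin{lemma}\label{l:lb1}
With free order, $s\ge\Omega(n\beta)-O(n)$. With prescribed order and $\delta\le n^{-2}$, $s\ge n\log n+\Omega(n\beta)-O(n)$.
\end{lemma}

\subsubsection{Preliminaries}
Let $\mu$ be the standard Gaussian measure on $\R^d$, and let $\nu=1/(100c)$. For $x\in\R^d$, let $P_x$ be the law of $\sqrt{1-\nu^2}\,x+\nu g$ with $g\sim\mu$. Let $Q(t)=\Pr[N(0,1)>t]$. Shifting the integral that defines $Q$ shows that $Q(t+r)\le Q(t)e^{-tr-r^2/2}$ for $r\ge0$.

\begin{fact}\label{f:gauss}
Let $A\subset\R^d$ be measurable.
\begin{enumerate}
\item[(a)] (Hypercontractivity~\cite{Nel73}.) $\E_{x\sim\mu}[P_x(A)^2]\le\mu(A)^{2/(2-\nu^2)}$.
\item[(b)] (Isoperimetry~\cite{Bor75}.) If $\mu(A)=Q(t)$, then the set of points within distance $r$ of $A$ has measure at least $Q(t-r)$.
\end{enumerate}
\end{fact}

\subsubsection{Decoders}
A \emph{decoder} is a measurable function $f:\R^d\to[n]\cup\{\bot\}$, where $\bot$ means that it aborts. For $\eta\le1/4$, the $i$th \emph{core} of $f$ is
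\[
A_i=\Big\{x:\ \Pr_{y\sim P_x}[f(y)=i]\ge\tfrac34\ \text{ and }\ \Pr_{y\sim P_x}\big[f(y)\notin\{i,\bot\}\big]\le\eta\Big\}.
\]
The cores are disjoint, so their average measure is at most $1/n$. The next lemma says that most of them are much smaller.

\begin{lemma}\label{l:cores}
For every decoder, at least $3n/4$ of the cores have measure at most $\varepsilon/n$, where
\[
\varepsilon=32\exp\left(-\Omega\left(\frac{\log n}{c^2}+\frac{\sqrt{\log n\cdot\log(1/\eta)}}{c}+\frac{\log(1/\eta)}{c^2}\right)\right).
\]
\end{lemma}
\begin{proof}
Let $F_i=f^{-1}(i)$. These sets are disjoint, so $\mu(F_i)\le8/n$ for all but $n/8$ indices. For such an index, Fact~\ref{f:gauss}(a) gives
\begin{equation}\label{eq:core1}
\mu(A_i)\le\frac{16}9\left(\frac8n\right)^{1+\nu^2/2}\le\frac{32}n\cdot n^{-\nu^2/2}.
\end{equation}

Next, let $x\in A_i$ and $x'\in A_{i'}$ with $i\ne i'$. By Cauchy--Schwarz,
\[
\frac9{16}\le P_x(F_i)^2\le P_{x'}(F_i)\int\left(\frac{dP_x}{dP_{x'}}\right)^2dP_{x'}
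\le\eta\exp\left(\frac{(1-\nu^2)\norm{x-x'}^2}{\nu^2}\right).
\]
Hence distinct cores are at distance at least $3r$, where $r=\frac\nu3\sqrt{\ln(1/(2\eta))}$. Their $r$-neighborhoods are disjoint, so all but $n/8$ of these have measure at most $8/n$. Define $t$ by $Q(t)=8/n$, so that $t=\Theta(\sqrt{\log n})$. For these indices, Fact~\ref{f:gauss}(b) gives
\begin{equation}\label{eq:core2}
\mu(A_i)\le Q(t+r)\le\frac8n\,e^{-tr-r^2/2}.
\end{equation}
At least $3n/4$ indices satisfy both~\eqref{eq:core1} and~\eqref{eq:core2}. Take the geometric mean of the two bounds.
\end{proof}

We call the cores of measure at most $\varepsilon/n$ \emph{small}.

\subsubsection{The Hard Distribution}
Draw $x_1,\ldots,x_n\sim\mu$ independently. To generate $p\le q$ queries, draw independent uniform indices $I_1,\ldots,I_p\in[n]$, and then draw $y_t\sim P_{x_{I_t}}$ independently for $t\in[p]$. Let $\kappa$ be the map that clips each coordinate to $[-1,1]$, multiplies it by $\Phi$, and rounds it to the nearest integer. Alice receives the points $\kappa(x_i)$. Bob receives the points $\kappa(y_t)$, padded with $q-p$ copies of the origin.

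Let $\pi_i$ be the position of $\kappa(x_i)$. If Alice's points are not distinct, we let the sketch be empty and set $\pi_i=i$. Call Bob's $t$th answer \emph{wrong} if it differs from $\pi_{I_t}$.

\begin{lemma}\label{l:planted}
The probability that at least one of the $p$ answers is wrong is at most $2\delta$.
\end{lemma}
\begin{proof}
The coordinates of $y_t-x_{I_t}$ are independent centered Gaussians of variance at most $2\nu^2$. So $\norm{y_t-x_{I_t}}\le2\nu\sqrt d$ except with probability $e^{-\Omega(d)}$. Since $\Phi\ge1/\nu$, this gives
\[
\norm{\kappa(y_t)-\kappa(x_{I_t})}\le2\nu\Phi\sqrt d+\sqrt d\le3\nu\Phi\sqrt d .
\]
For $i\ne i'$, a given coordinate is at least $1$ in one of $x_i,x_{i'}$ and at most $-1$ in the other with probability $2Q(1)^2>0.05$. Except with probability $e^{-\Omega(d)}$ there are at least $d/25$ such coordinates, and then $\norm{\kappa(x_i)-\kappa(x_{i'})}\ge0.4\,\Phi\sqrt d$.

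Since $d\ge C\log(nq/\delta)$, all of these bounds hold with probability at least $1-\delta$. As $3\nu(c+1)<0.4$, they imply that $\kappa(x_{I_t})$ is the only $c$-approximate nearest neighbor of $\kappa(y_t)$. The protocol itself fails with probability at most $\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:lb1}]
\textbf{Free order.} Take $p=\lceil\sqrt q\rceil$ and $\eta=\sqrt{\delta/q}$. Then Lemma~\ref{l:cores} holds with $\varepsilon=32e^{-\Omega(\beta)}$.

Bob's answer to one query may depend on the other queries, so we isolate a query as in~\cite{MWY13}. By Lemma~\ref{l:planted}, there is a $t\in[p]$ such that the probability that the first wrong answer is the $t$th is at most $2\delta/p$. Define a decoder $f$ as follows. Given $y$, run Bob with $\kappa(y)$ as his $t$th query. If one of his first $t-1$ answers is wrong, output $\bot$. Otherwise output his $t$th answer.

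The decoder $f$ is determined by the public randomness, the other queries, the sketch, and the $t-1$ positions $\pi_{I_1},\ldots,\pi_{I_{t-1}}$. Let
\[
e_i=\Pr_{y\sim P_{x_i}}[f(y)\ne\pi_i]+p\cdot\Pr_{y\sim P_{x_i}}\big[f(y)\notin\{\pi_i,\bot\}\big].
\]
Lemma~\ref{l:planted} and the choice of $t$ give $\E[\frac1n\sum_ie_i]\le4\delta$. Fix the public randomness and the pairs $(I_{t'},y_{t'})$ for $t'\ne t$ so that this bound holds conditionally. Now $f$ ranges over a fixed family of at most $2^{s+1}n^p$ decoders. Call $x_i$ \emph{unqueried} if $i$ is not one of the fixed indices. The unqueried points are still independent with law $\mu$.

With probability at least $1/2$ we have $\frac1n\sum_ie_i\le8\delta$. In that case at least $7n/8$ indices have $e_i\le64\delta\le\sqrt\delta$, and for these $x_i\in A_{\pi_i}$. Since $\pi$ is a bijection, at most $n/4$ of these cores are not small. Also $p\le n/8$. So at least $n/2$ unqueried points lie in the union of the small cores of $f$.

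For each fixed decoder this union has measure at most $\varepsilon$, so it contains $n/2$ unqueried points with probability at most $2^n\varepsilon^{n/2}$. A union bound over the family gives
\[
\tfrac12\le2^{s+1}n^p\cdot2^n\varepsilon^{n/2}.
\]
As $p\log n=O(n)$, we obtain $s\ge\Omega(n\beta)-O(n)$.

\textbf{Prescribed order.} Let $\pi_i=i$, $p=1$ and $\eta=4\sqrt\delta$. Since $q\le n\le\delta^{-1/2}$, we again have $\varepsilon=32e^{-\Omega(\beta)}$. Fix the public randomness so that the answer is wrong with probability at most $2\delta$. Each sketch now defines a decoder that never aborts.

With probability at least $1/2$ over the data, the errors $\Pr_{y\sim P_{x_i}}[f(y)\ne i]$ sum to at most $4\delta n\le\eta$. In that case $x_i\in A_i$ for every $i$. For a fixed decoder this has probability $\prod_i\mu(A_i)$. Choose $n'=\lfloor n/2\rfloor$ small cores, and apply the AM--GM inequality to the measures of the others, which sum to at most $1$. This gives
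\[
\prod_i\mu(A_i)\le\left(\frac\varepsilon n\right)^{n'}\left(\frac1{n-n'}\right)^{n-n'}\le\frac{(e\varepsilon)^{n'}}{n^n}.
\]
Therefore $\frac12\le2^{s+1}(e\varepsilon)^{n'}n^{-n}$, which is the second claim.
\end{proof}

\subsection{The Term $n\log\log_c\Phi$}

\begin{lemma}\label{l:lb2}
With free order, $s=\Omega(n\log\log_c\Phi)$, already for $q=1$.
\end{lemma}
\begin{proof}
The data set will consist of pairs of points at random scales. We show that a fixed sketch can tell the two points of a pair apart at only a constant number of scales, on average.

Let $b=4\lceil c+2\rceil\le c^5$, and let $h$ be the largest integer with $b^h\le\Phi/c$. Then $h=\Omega(\log_c\Phi)$, and $h\ge2^{10}$ if $C$ is large. A \emph{line} is obtained by fixing the first $d-1$ coordinates to a vector in $\{0,\Phi\}^{d-1}$ and letting the last coordinate range over $\{0,\ldots,b^h-1\}$. Divide each line recursively into $b$ equal intervals, which forms a tree of depth $h$.

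Fix $n'=\lfloor n/2\rfloor$ lines. On each of them independently, choose a uniform depth in $\{0,\ldots,h-1\}$, a uniform interval $J$ at that depth, and two independent uniform children $J',J''$ of $J$. Condition on the event that their ranks among the children of $J$ differ by at least $c+2$. This event has probability at least $1/2$. The data points on the line are the left endpoints of $J'$ and $J''$. If $n$ is odd, add a fixed point on another line.

To draw a query, choose one of the $2n'$ intervals $J',J''$ uniformly, and then a uniform point in it. The left endpoint of that interval is the only $c$-approximate nearest neighbor.

Fix the public randomness so that the error on this distribution is at most $\delta$. Fix also a sketch. For an interval $J$, let $\phi(J)\in\R^n$ be the distribution of Bob's answer on a uniform point of $J$. Along a uniformly random root-to-leaf path $J_0,\ldots,J_h$, the vectors $\phi(J_i)$ form a martingale in the unit ball. Its increments are orthogonal, so
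\[
\sum_{i=0}^{h-1}\E\norm{\phi(J_{i+1})-\phi(J_i)}^2\le1.
\]
Before the conditioning, it follows that
\[
\E\norm{\phi(J')-\phi(J'')}^2=2\,\E\norm{\phi(J')-\phi(J)}^2\le2/h .
\]
Say that the sketch \emph{splits} the line if $\norm{\phi(J')-\phi(J'')}^2\ge1/2$. By Markov's inequality, this has probability at most $8/h$ after the conditioning. The lines are independent, so a fixed sketch splits at least half of them with probability at most $2^{n'}(8/h)^{n'/2}$.

On the other hand, with probability at least $1/2$ over the data, Alice's sketch errs on a random query with probability at most $2\delta$. In that case, on at least a $1-16\delta\ge1/2$ fraction of the lines, Bob is right on at least $3/4$ of each of $J'$ and $J''$. The two data points have different positions, so each such line is split. Hence
\[
\tfrac12\le2^{s+1}\,2^{n'}(8/h)^{n'/2},
\]
and $s\ge\frac{n'}2\log(h/32)-2$.
\end{proof}

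\subsection{Conclusion}
Lemma~\ref{l:lb2} gives in particular $s=\Omega(n)$, which absorbs the $-O(n)$ term in the free-order bound of Lemma~\ref{l:lb1}. The two lemmas together prove Theorem~\ref{thm:lb}. \qed

\section{Lower Bound for Distance Estimation}\label{s:dist}

We prove Theorem~\ref{thm:dist} by encoding an unlabeled graph in the point set. Let $\ell=30\lceil c\rceil$ and $m=\lfloor n/(2\ell)\rfloor$. Since $d\ge C\log n$, a random choice gives vectors $p_1,\ldots,p_m\in\{\pm1\}^d$ with $|\langle p_u,p_v\rangle|\le d/10$ for all $u\ne v$. Every $\alpha\in\R^m$ with at most four nonzero entries then satisfies
\begin{equation}\label{eq:rip}
0.7\,d\,\norm\alpha^2\le\Big\lVert\sum_v\alpha_vp_v\Big\rVert^2\le1.3\,d\,\norm\alpha^2 .
\end{equation}

\paragraph{Encoding}
Let $\Gamma$ be a graph on $[m]$ with $2m$ edges. Take the point $\ell p_v$ for each vertex $v$, and the points $(\ell-t)p_u+tp_v$, $t=1,\ldots,\ell-1$, for each edge $uv$. By~\eqref{eq:rip} these points are distinct. There are at most $n$ of them, and their coordinates are integers of absolute value at most $\ell\le\Phi$. Add arbitrary \emph{dummy} points to reach $n$.

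A non-dummy point is a \emph{vertex point} of $v$ if its coefficient on $p_v$ is at least $2\ell/3$. If it has no such coefficient, it is an \emph{edge point} of the edge it lies on, and both of its coefficients exceed $\ell/3$.

\paragraph{Decoding}
Suppose we are given correct estimates $E$, and the type (vertex, edge or dummy) of every position. Link two non-dummy positions if their estimate is at most $2c\sqrt d$. By~\eqref{eq:rip}, consecutive points along an edge are linked. Also by~\eqref{eq:rip}, the coefficient vectors of linked points are at distance at most $2c/\sqrt{0.7}<\ell/3$.

So there are no links between vertex points of different vertices, between edge points of different edges, or between a vertex point and an edge point of a non-incident edge. It follows that the connected components of the vertex points are the vertices of $\Gamma$, the components of the edge points are its edges, and the links between the two kinds give the incidence relation. This determines $\Gamma$ up to isomorphism.

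\paragraph{Counting}
The number of isomorphism classes of graphs with $m$ vertices and $2m$ edges is at least
\[
\frac1{m!}\binom{\binom m2}{2m}\ge\frac{((m-1)/4)^{2m}}{m^m}=2^{\Omega(m\log m)} .
\]
Choose one graph from each class, and fix the public randomness so that the protocol succeeds on at least half of them. Each of these classes is determined by a sketch and a sequence of types. If the sketch size is $s$, we get $2^{s+1}3^n\ge2^{\Omega(m\log m)}$. Hence $s\ge\Omega(n\log n/c)-O(n)$, which is $\Omega(n\log n/c)$ when $c\le(\log n)/C$ and $C$ is large. \qed

\end{document}
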